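# From single-function bounds to almost-sure quasi-optimality in reproducing kernel Hilbert spaces: a matrix Harris inequality for repulsive samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the choice of evaluation points for approximation in a separable reproducing kernel Hilbert space (RKHS). One can often show that $m$ random points work for a fixed function with some probability $p$, whereas a certified approximation needs points that work for many functions at once. We prove that the first kind of statement implies the second when the random points are *repulsive*. This negative dependence condition holds for i.i.d., stratified, projection determinantal and volume sampling. There is then one deterministic set of $O(m/(p\varepsilon))$ points whose squared RKHS interpolation error is, for every function, at most $1+\varepsilon$ times the $p$-quantile of the random squared error. No spectral or regularity assumption is needed. The order $m/(p\varepsilon)$ is optimal for $p\le 1/4$, and without repulsion an additional factor $\log m$ can be necessary. The proof rests on a Harris-type inequality for increasing matrix-valued functions of repulsive samples. For a given $d$-dimensional subspace, a randomised polynomial-time algorithm turns a single-function stability constant $\mu_\star$ into the uniform constant $\sqrt2\mu_\star$ using $O(m/p+d\log(2\mu_\star))$ points.

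***AMS subject classifications.*** 41A65 · 46E22 · 60E15 · 68W20

## 1 Introduction

We ask how many point evaluations are needed to certify a quasi-optimal approximation in a separable RKHS $\mathcal V$ with kernel $k:\mathcal X\times\mathcal X\to\mathbb R$. For $\boldsymbol x\in\mathcal X^n$, kernel interpolation is the orthogonal projection onto $\mathcal V_{\boldsymbol x}:=\operatorname{span}\{k(x_i,\cdot)\}$. We write
$$
\|u\|_{\boldsymbol x}:=\|P_{\mathcal V_{\boldsymbol x}}u\|_{\mathcal V}
\qquad\text{and}\qquad
e_{\boldsymbol x}(u):=\|u-P_{\mathcal V_{\boldsymbol x}}u\|_{\mathcal V}^2 .
$$
Given a $d$-dimensional subspace $\mathcal V_d$, Hegemann, Nouy and Trunschke [13] study the minimiser $P^{\boldsymbol x}_{\mathcal V_d}u$ of $\|u-v\|_{\boldsymbol x}$ over $v\in\mathcal V_d$. It satisfies
$$
\|u-P^{\boldsymbol x}_{\mathcal V_d}u\|_{\mathcal V}^2\le(1+\mu(\boldsymbol x)^2)\,\|u-P_{\mathcal V_d}u\|_{\mathcal V}^2,
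\qquad
\mu(\boldsymbol x):=\sup_{v\in\mathcal V_d\setminus\{0\}}\frac{\|v\|_{\mathcal V}}{\|v\|_{\boldsymbol x}} . \tag{1}
$$
They seek a small set with bounded $\mu(\boldsymbol x)$ by drawing random points and thinning them out. Two obstacles arise. The error bound available for volume sampling concerns one function at a time, and summing it over a basis loses a factor $d$. Moreover, the Gramian that determines $\mu(\boldsymbol x)$ is not a sum of contributions from individual points, so spectral sparsification does not apply to it.

We remove both obstacles for repulsive samples. Informally, a sample is repulsive if learning that it contains a point makes the set of remaining points stochastically smaller (Definition 1). The main result does not involve a subspace at all.

> **Theorem.** Let $\boldsymbol z$ be a repulsive sample of $m$ points and $p,\varepsilon\in(0,1]$. There is a deterministic set $\boldsymbol x$ of $n\lesssim m/(p\varepsilon)$ points such that, for all $u\in\mathcal V$ and $t\ge0$,
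> $$\mathbb P[e_{\boldsymbol z}(u)\le t]\ge p\quad\Longrightarrow\quad e_{\boldsymbol x}(u)\le(1+\varepsilon)t .$$

This is Theorem 10. For instance, a single set of $O(m)$ points has at most twice the median squared error of the random sample on every function in $\mathcal V$. The same set is stable on every subspace whose elements are individually stable under $\boldsymbol z$, and this extends to nonlinear model classes (Corollary 11). Proposition 16 shows that the order $m/(p\varepsilon)$ is optimal for $p\le1/4$. For arbitrary random point sets, matching the median up to a constant takes order $m\log m$ points in the worst case (Proposition 17).

The main tool is a correlation inequality. Let $\det_+A:=\det A$ if $A$ is positive definite and $\det_+A:=0$ otherwise. Definition 3 enlarges $\boldsymbol z$ to a *doubled sample* $\hat{\boldsymbol z}$ with $2m$ points on average.

> **Theorem.** Let $\boldsymbol z$ be repulsive, and let $F$ be a bounded map from point sets to symmetric matrices that is increasing in the Loewner order. Then
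> $$\mathbb E[\det\nolimits_+F(\hat{\boldsymbol z})]\ge\det\nolimits_+\mathbb E[F(\boldsymbol z)] .$$

This is Theorem 5. Its proof also leads to a greedy algorithm, which is analysed in Theorem 14 and Corollary 15.

> **Theorem.** Let $\boldsymbol z$ be a repulsive sample of $m$ points such that $\mathbb P[\|v\|_{\mathcal V}\le\mu_\star\|v\|_{\boldsymbol z}]\ge p$ for each $v\in\mathcal V_d$. There is a point set $\boldsymbol x\in\mathcal X^n$ with
> $$\mu(\boldsymbol x)\le\sqrt2\,\mu_\star\qquad\text{and}\qquad n\lesssim m/p+d\log(2\mu_\star).$$
> If one can sample from the conditional laws of $\boldsymbol z$ and evaluate $k$ and an orthonormal basis of $\mathcal V_d$, such a set can be found in randomised polynomial time.

For fixed $p$ and $\mu_\star$, the linear sample size sought in [13] is thus attainable as soon as $O(d)$ repulsive points suffice for each function separately.

### 1.1 Structure

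Section 2 fixes the notation, and section 3 proves the matrix Harris inequality. Section 4 deduces the main theorem. Section 5 describes a distribution whose samples always satisfy a prescribed bound on $\mu$, and section 6 presents the algorithm. Section 7 contains the lower bounds, and section 8 lists limitations.

### 1.2 Related work

**Sparsification and sampling recovery.** The theorem of Batson, Spielman and Srivastava [3] and its relatives remove logarithmic oversampling from least squares methods [2, 11]. The most general version for RKHS is due to Chkifa, Dolbeault, Krieg and Ullrich [7]. These results control sums of rank-one matrices, and they bound the error by spectral quantities of a kernel with finite trace. Here monotonicity replaces additivity, and the benchmark is the actual error of the random sample on each function, whatever causes that error to be small.

**Selection of points and columns.** Derandomised volume sampling [10] preserves the expectation of one scalar, the trace of the residual. Neumayer and Ullrich [16] compare the worst-case error over the kernel translates with their Kolmogorov width. The greedy methods of [5, 13] are analysed through a trace surrogate for $\mu$, and the guarantee in [13] depends on small eigenvalues of a kernel matrix. None of these results compares errors function by function.

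**Determinant potentials.** Reis and Rothvoss [18, Section 7] use $\det_+$ for sums of positive semidefinite matrices with independent coefficients. They show that it is convex in each coefficient and apply Jensen's inequality. This is the closest predecessor of Theorem 5, and it has the same way of converting a determinant bound into a probability bound. Their convexity argument adapts to increasing functions of a set whose elements are included independently. For repulsive samples, the resulting inequality is false without an enlargement of the sample (Remark 6).

**Negative dependence and matrix means.** Our repulsion condition is the domination part of the stochastic covering property of Pemantle and Peres [17]. We verify it using the theory of strongly Rayleigh measures [6]. The additional points of the doubled sample resemble a decoupled tangent sequence [9]. The normalising matrix in Proposition 9 solves a fixed-point equation of a type familiar from robust scatter estimation [21] and matrix means [15].

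## 2 Notations

- $\mathcal X$ is a measurable space and $\mathcal V$ is a separable RKHS of real measurable functions on $\mathcal X$.
- Point sets are finite tuples, possibly empty. The length of $\boldsymbol x$ is $|\boldsymbol x|$ and concatenation is denoted by $\oplus$. The relation $\boldsymbol x\subseteq\boldsymbol y$ means that every entry of $\boldsymbol x$ occurs in $\boldsymbol y$.
- A map $F$ from point sets to real symmetric matrices of a fixed size is *increasing* if it is measurable and $\boldsymbol x\subseteq\boldsymbol y$ implies $F(\boldsymbol x)\preceq F(\boldsymbol y)$. This includes real-valued maps.
- $K(\boldsymbol x)$ is the kernel matrix. Since $\|u\|_{\boldsymbol x}^2=u(\boldsymbol x)^\intercal K(\boldsymbol x)^+u(\boldsymbol x)$, the error $e_{\boldsymbol x}(u)=\|u\|_{\mathcal V}^2-\|u\|_{\boldsymbol x}^2$ is measurable in $\boldsymbol x$. It does not grow when points are added.
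- For an orthonormal basis $b$ of $\mathcal V_d$, the matrix $G^{\boldsymbol x}:=b(\boldsymbol x)K(\boldsymbol x)^+b(\boldsymbol x)^\intercal$ represents $\|\cdot\|_{\boldsymbol x}^2$ on $\mathcal V_d$. It is increasing in $\boldsymbol x$, with $0\preceq G^{\boldsymbol x}\preceq I$ and $\mu(\boldsymbol x)^{-2}=\lambda_{\min}(G^{\boldsymbol x})$.
- Constants hidden in $\lesssim$ are absolute unless stated otherwise.

## 3 Repulsive samples

We describe a random sample $\boldsymbol z=(z_1,\dots,z_m)$ by Markov kernels: $\pi(\cdot\mid\boldsymbol y)$ is the law of the next point given the previous points $\boldsymbol y$. We write $\boldsymbol z^{\boldsymbol y}$ for the remaining $m-|\boldsymbol y|$ points generated from $\boldsymbol y$.

**Definition 1 (Repulsion).** The sample $\boldsymbol z$ is *repulsive* if, for each $0\le j<m$ and almost every value $\boldsymbol y\oplus x$ of $(z_1,\dots,z_{j+1})$,
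$$
\mathbb E f(\boldsymbol z^{\boldsymbol y\oplus x})\le\mathbb E f(\boldsymbol z^{\boldsymbol y})\qquad\text{for all bounded increasing real } f. \tag{2}
$$

The procedures below draw every point from $\pi(\cdot\mid\boldsymbol y)$, with finitely many draws per step. Almost surely they never meet the exceptional values in Definition 1.

**Proposition 2.** *The following samples are repulsive.*

1. *Concatenations of independent repulsive samples.*
2. *Independent points with arbitrary, possibly different, distributions.*
3. *Volume sampling, that is, $\boldsymbol z\sim\det(\kappa(z_i,z_j))_{i,j}\,\mathrm d\nu^{\otimes m}$, provided this measure is nonzero. Here $\nu$ is a probability measure and $\kappa$ is any measurable positive semidefinite kernel with $\int\kappa(x,x)\,\mathrm d\nu<\infty$.*

*Proof.* For the first claim, integrate $f$ over the blocks that have not been started. The result is an increasing function of the current block, to which (2) applies. A single random point is repulsive because $f(\emptyset)\le\mathbb Ef(z_1)$, so the second claim follows from the first. The third is proved in Appendix A. ∎

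The kernel $\kappa$ need not be related to $k$. Projection determinantal point processes correspond to kernels $\kappa$ of rank $m$.

**Definition 3 (Doubled sample).** Start with $\boldsymbol s=\boldsymbol y=\emptyset$ and repeat the following step until $|\boldsymbol y|=m$. Draw $x\sim\pi(\cdot\mid\boldsymbol y)$ and append it to $\boldsymbol s$. If an independent fair coin shows heads, append $x$ to $\boldsymbol y$ as well. The final value of $\boldsymbol s$ is the doubled sample $\hat{\boldsymbol z}$.

The final $\boldsymbol y\subseteq\hat{\boldsymbol z}$ has the law of $\boldsymbol z$. The length $|\hat{\boldsymbol z}|$ is the waiting time for $m$ heads, so
$$
\mathbb E|\hat{\boldsymbol z}|=2m\qquad\text{and}\qquad\mathbb E\big[(3/2)^{|\hat{\boldsymbol z}|}\big]=3^m. \tag{3}
$$

For a bounded increasing $F$, define $H(\boldsymbol s,\boldsymbol y):=\mathbb EF(\boldsymbol s\oplus\boldsymbol z^{\boldsymbol y})$. If $\boldsymbol z$ is repulsive and $|\boldsymbol y|<m$, then
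$$
\begin{aligned}
H(\boldsymbol s,\boldsymbol y)&=\int H(\boldsymbol s\oplus x,\boldsymbol y\oplus x)\,\pi(\mathrm dx\mid\boldsymbol y),\\
H(\boldsymbol s\oplus x,\boldsymbol y)&\succeq H(\boldsymbol s,\boldsymbol y),\\
H(\boldsymbol s\oplus x,\boldsymbol y)&\succeq H(\boldsymbol s\oplus x,\boldsymbol y\oplus x).
\end{aligned} \tag{4}
$$
The first line is the tower property and the second is monotonicity. The third is (2) for $f=c^\intercal F(\boldsymbol s\oplus x\oplus\cdot)c$ with an arbitrary vector $c$.

Thus the outcome of tails dominates both the present matrix and the outcome of heads. The next lemma quantifies the resulting gain.

**Lemma 4.** *Let $A,B,U$ be symmetric with $B\succ0$, $U\succeq B$ and $U\succeq A$. Let $a,b\ge0$ be the traces of the positive and negative parts of $B^{-1/2}AB^{-1/2}-I$. Then*
$$
\det U\ge(1+a)\det B\qquad\text{and}\qquad\det\nolimits_+A\ge(1+a)\max\{1-b,0\}\det B .
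$$
*In particular, $\det_+A+\det U\ge\big(2+\operatorname{tr}(B^{-1}A-I)\big)\det B$.*

*Proof.* After a congruence we may assume $B=I$. Let $\Pi$ project onto the positive eigenspaces of $A-I$. Since $U-I\succeq0$,
$$
\det U\ge1+\operatorname{tr}(U-I)\ge1+\operatorname{tr}(\Pi(U-I)\Pi)\ge1+\operatorname{tr}(\Pi(A-I)\Pi)=1+a .
$$
The second bound is trivial for $b\ge1$. For $b<1$ we have $A\succ0$. The eigenvalues of $A$ above one then have product at least $1+a$, and the others have product at least $1-b$. The last claim follows from $\det_+A\ge1-b$ and $a-b=\operatorname{tr}(A-I)$. ∎

**Theorem 5 (Matrix Harris inequality).** *If $\boldsymbol z$ is repulsive and $F$ is bounded and increasing, then*
$$
\mathbb E[\det\nolimits_+F(\hat{\boldsymbol z})]\ge\det\nolimits_+\mathbb E[F(\boldsymbol z)] .
$$

*Proof.* Let $(\boldsymbol s_t,\boldsymbol y_t)$ be the state in Definition 3 after $t$ steps, frozen at termination. We show that $M_t:=\det_+H(\boldsymbol s_t,\boldsymbol y_t)$ is a submartingale.

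Fix a nonterminal state and set $B:=H(\boldsymbol s,\boldsymbol y)$. If $B$ is not positive definite, then $M_t=0\le M_{t+1}$. Otherwise, (4) allows us to apply Lemma 4 to $A_x:=H(\boldsymbol s\oplus x,\boldsymbol y\oplus x)$ and $U_x:=H(\boldsymbol s\oplus x,\boldsymbol y)$. The conditional expectation of $M_{t+1}$ is
$$
\frac12\int(\det\nolimits_+A_x+\det U_x)\,\pi(\mathrm dx\mid\boldsymbol y)
\ge\Big(1+\frac12\int\operatorname{tr}(B^{-1}A_x-I)\,\pi(\mathrm dx\mid\boldsymbol y)\Big)\det B=\det B,
$$
because $A_x$ has mean $B$.

The sequence $M_t$ is bounded, starts at $\det_+\mathbb EF(\boldsymbol z)$, and almost surely equals $\det_+F(\hat{\boldsymbol z})$ for large $t$. Bounded convergence finishes the proof. ∎

**Remark 6.** For a diagonal matrix of indicators, Theorem 5 says that increasing events $\mathcal A_1,\dots,\mathcal A_d$ satisfy
$$
\mathbb P[\hat{\boldsymbol z}\in\mathcal A_1\cap\dots\cap\mathcal A_d]\ge\prod_{j=1}^d\mathbb P[\boldsymbol z\in\mathcal A_j].
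$$
Harris' inequality [12] is the corresponding statement, without doubling, for a set whose elements are included independently. For repulsive samples an enlargement of unbounded size is unavoidable. To see this, let $\boldsymbol z$ be one uniform point of $\{1,\dots,d\}$ and let $\mathcal A_j$ be the event that $j$ is present.

## 4 Controlling the error

The proof of the main theorem has three steps. We first remove the dependence on the matrix size. We then normalise the interpolation error by a matrix analogue of its median. Finally, we iterate the construction to obtain the optimal dependence on $p$ and $\varepsilon$.

Throughout this section, $\boldsymbol z$ is a repulsive sample of $m$ points.

**Lemma 7.** *Let $\boldsymbol w=\hat{\boldsymbol z}^1\oplus\dots\oplus\hat{\boldsymbol z}^\ell$ consist of $\ell$ independent doubled samples. Let $F$ be bounded and increasing with $\operatorname{tr}(F(\boldsymbol x)-F(\emptyset))\le|\boldsymbol x|$ for all $\boldsymbol x$. Then, regardless of the size of the matrices,*
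$$
\mathbb P\Big[|\boldsymbol w|\le8\ell m\ \text{ and }\ F(\boldsymbol w)\succeq\mathbb EF(\boldsymbol z)-\tfrac4\ell I\Big]\ge\tfrac1{10}e^{-2\ell m}.
$$

*Proof.* Set
$$
M:=I+\frac14\sum_{i=1}^\ell\big(F(\hat{\boldsymbol z}^i)-\mathbb EF(\boldsymbol z)\big).
$$
Applying Theorem 5 to one copy at a time gives $\mathbb E\det_+M\ge\det I=1$. Since $\mathbb EF(\boldsymbol z)\succeq F(\emptyset)$, we also have
$$
\det\nolimits_+M\le e^{\operatorname{tr}(M-I)}\le e^{|\boldsymbol w|/4}.
$$
By (3) and $\frac23e^{1/4}<1$,
$$
\mathbb E\big[e^{|\boldsymbol w|/4}\mathbf 1_{|\boldsymbol w|>8\ell m}\big]\le\Big(3\big(\tfrac23e^{1/4}\big)^8\Big)^{\ell m}\le\tfrac9{10}.
$$
It follows that $e^{2\ell m}\,\mathbb P[M\succ0,\ |\boldsymbol w|\le8\ell m]\ge\frac1{10}$. On this event,
$$
F(\boldsymbol w)\succeq\frac1\ell\sum_{i=1}^\ell F(\hat{\boldsymbol z}^i)\succeq\mathbb EF(\boldsymbol z)-\frac4\ell I. \qquad∎
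$$

For a bounded random variable $Y\ge0$, define the *smoothed median*
$$
h(Y):=\sup\Big\{s>0:\ \mathbb E\frac{s}{s+Y}\le\frac12\Big\},\qquad\sup\emptyset:=0 .
$$

**Lemma 8.** *The functional $h$ is monotone, and $h(Y+\eta)\to h(Y)$ as $\eta\downarrow0$. Moreover, $h(Y)\le\mathbb EY$, and $\mathbb P[Y\le t]\ge\frac67$ implies $h(Y)\le\frac75t$.*

*Proof.* The quotient $s/(s+Y)$ is nondecreasing in $s$ and decreasing in $Y$, which gives monotonicity. If $s>h(Y)$, its expectation exceeds $\frac12$. This persists with $Y+\eta$ in place of $Y$ for small $\eta$, so that $h(Y+\eta)\le s$. The last two claims follow from
$$
\mathbb E\frac s{s+Y}\ge\frac s{s+\mathbb EY}\qquad\text{and}\qquad\mathbb E\frac s{s+Y}\ge\frac67\,\frac s{s+t}. \qquad∎
$$

The map $u\mapsto h(e_{\boldsymbol z}(u))$ is generally not a quadratic form. The next proof constructs a quadratic form below it to which Lemma 7 applies.

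**Proposition 9.** *For every point set $\boldsymbol x$ and $\varepsilon\in(0,1]$, there is a point set $\boldsymbol w$ with $|\boldsymbol w|\le200m/\varepsilon$ such that*
$$
e_{\boldsymbol x\oplus\boldsymbol w}(u)\le(1+\varepsilon)\,h\big(e_{\boldsymbol x\oplus\boldsymbol z}(u)\big)\qquad\text{for all }u\in\mathcal V .
$$

*Proof.* Let $\ell:=8+\lceil16/\varepsilon\rceil\le25/\varepsilon$ and let $\boldsymbol w$ be the random set of Lemma 7. Choose finite-dimensional subspaces $\mathcal W_1\subseteq\mathcal W_2\subseteq\cdots$ with dense union in $\mathcal V$.

*Step 1: normalisation.* Fix $j$. Let $R(\boldsymbol y)$ be the matrix, in an orthonormal basis of $\mathcal W_j$, of the quadratic form
$$
u\mapsto e_{\boldsymbol x\oplus\boldsymbol y}(u)+\|u\|_{\mathcal V}^2/j .
$$
Then $j^{-1}I\preceq R\preceq2I$, the map $-R$ is increasing, and $R(\emptyset)-R(\boldsymbol y)$ has rank at most $|\boldsymbol y|$. The continuous map
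$$
Q\mapsto2\,\mathbb E\big[(Q^{-1}+R(\boldsymbol z)^{-1})^{-1}\big]=2Q-2\,\mathbb E\big[Q(Q+R(\boldsymbol z))^{-1}Q\big]
$$
sends the compact convex set $\{j^{-1}I\preceq Q\preceq2I\}$ into itself. By Brouwer's theorem it has a fixed point $Q$, which satisfies
$$
\mathbb E\big[Q(Q+R(\boldsymbol z))^{-1}Q\big]=\tfrac12Q. \tag{5}
$$
For a vector $c\ne0$, put $s:=c^\intercal Qc$. The Cauchy–Schwarz inequality gives
$$
s^2\le\big(s+c^\intercal R(\boldsymbol z)c\big)\;c^\intercal Q(Q+R(\boldsymbol z))^{-1}Qc .
$$
Dividing by the first factor and using (5), we find $\mathbb E[s/(s+c^\intercal R(\boldsymbol z)c)]\le\frac12$. Hence
$$
c^\intercal Qc\le h\big(c^\intercal R(\boldsymbol z)c\big). \tag{6}
$$

*Step 2: selection.* Define $F(\boldsymbol y):=Q^{1/2}(Q+R(\boldsymbol y))^{-1}Q^{1/2}$. This map is increasing, with $0\preceq F\preceq I$, and $\mathbb EF(\boldsymbol z)=\frac12I$ by (5). By the resolvent identity, $F(\boldsymbol y)-F(\emptyset)$ has rank at most $|\boldsymbol y|$. Its eigenvalues lie in $[0,1]$, so its trace is at most $|\boldsymbol y|$.

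Lemma 7 now yields an event $\mathcal E_j$ of probability at least $\frac1{10}e^{-2\ell m}$ on which $|\boldsymbol w|\le8\ell m$ and $F(\boldsymbol w)\succeq\frac{\ell-8}{2\ell}I$. Inverting this inequality gives
$$
R(\boldsymbol w)\preceq\frac{\ell+8}{\ell-8}\,Q\preceq(1+\varepsilon)Q .
$$
Together with (6), this shows that on $\mathcal E_j$
$$
e_{\boldsymbol x\oplus\boldsymbol w}(u)\le(1+\varepsilon)\,h\big(e_{\boldsymbol x\oplus\boldsymbol z}(u)+\|u\|_{\mathcal V}^2/j\big)\qquad\text{for all }u\in\mathcal W_j. \tag{7}
$$

*Step 3: passage to the limit.* All events $\mathcal E_j$ concern the same random set $\boldsymbol w$, and their probabilities have a common positive lower bound. With positive probability, infinitely many of them therefore occur. Fix such a realisation. It satisfies $|\boldsymbol w|\le8\ell m\le200m/\varepsilon$.

Given $u\in\mathcal V$, let $u_j:=P_{\mathcal W_j}u$. Uniformly in the point set $\boldsymbol y$,
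$$
|e_{\boldsymbol y}(u_j)-e_{\boldsymbol y}(u)|\le2\|u\|_{\mathcal V}\|u-u_j\|_{\mathcal V}\longrightarrow0 .
$$
Apply (7) to $u_j$ along the indices for which $\mathcal E_j$ occurs. The first two properties in Lemma 8 give the claim in the limit. ∎

**Theorem 10.** *Let $\boldsymbol z$ be a repulsive sample of $m$ points and $p,\varepsilon\in(0,1]$. There is a point set $\boldsymbol x$ with $|\boldsymbol x|\le4800\,m/(p\varepsilon)$ such that, for all $u\in\mathcal V$ and $t\ge0$,*
$$
\mathbb P[e_{\boldsymbol z}(u)\le t]\ge p\quad\Longrightarrow\quad e_{\boldsymbol x}(u)\le(1+\varepsilon)t. \tag{8}
$$

*Proof.* Call $(u,t)$ admissible if it satisfies the left-hand side of (8). Let $\boldsymbol z'$ consist of $r:=\lceil2/p\rceil\le3/p$ independent copies of $\boldsymbol z$. This sample is repulsive, and every admissible pair satisfies
$$
\mathbb P[e_{\boldsymbol z'}(u)>t]\le(1-p)^r\le e^{-2}<\tfrac17. \tag{9}
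$$
We construct sets $\boldsymbol x^0\subseteq\boldsymbol x^1\subseteq\cdots$ such that $e_{\boldsymbol x^i}(u)\le(1+2^{-i})t$ for all admissible pairs.

To obtain $\boldsymbol x^0$, apply Proposition 9 to $\boldsymbol z'$ with the empty initial set and accuracy $\frac14$. By (9) and Lemma 8, $e_{\boldsymbol x^0}(u)\le\frac54\cdot\frac75t\le2t$.

Suppose $\boldsymbol x^i$ has been found. The error $e_{\boldsymbol x^i\oplus\boldsymbol z'}(u)$ never exceeds $(1+2^{-i})t$, and it exceeds $t$ with probability at most $\frac17$. Therefore
$$
h\big(e_{\boldsymbol x^i\oplus\boldsymbol z'}(u)\big)\le\mathbb E\,e_{\boldsymbol x^i\oplus\boldsymbol z'}(u)\le(1+2^{-i}/7)\,t .
$$
Apply Proposition 9 with initial set $\boldsymbol x^i$ and accuracy $2^{-i}/4$. This adds at most $800\cdot2^irm$ points. The resulting set $\boldsymbol x^{i+1}$ has the required property, since
$$
(1+2^{-i}/4)(1+2^{-i}/7)\le1+2^{-i-1}.
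$$
Finally, take $\boldsymbol x:=\boldsymbol x^J$ with $J:=\lceil\log_2(1/\varepsilon)\rceil$. Its size is at most $800\cdot2^Jrm\le4800\,m/(p\varepsilon)$. ∎

**Corollary 11.** *Let $\boldsymbol z$ be a repulsive sample of $m$ points, $\mu_\star\ge1$ and $p\in(0,1]$. Define the cone*
$$
\mathcal C:=\big\{v\in\mathcal V:\ \mathbb P[\|v\|_{\mathcal V}\le\mu_\star\|v\|_{\boldsymbol z}]\ge p\big\}.
$$
*There is one point set $\boldsymbol x$ with $|\boldsymbol x|\lesssim\mu_\star^2m/p$ that has both of the following properties.*

1. *For every finite-dimensional subspace $\mathcal V_d\subseteq\mathcal C$, it holds that $\mu(\boldsymbol x)\le\sqrt2\mu_\star$.*
2. *For every set $\mathcal M\subseteq\mathcal V$ with $\mathcal M-\mathcal M\subseteq\mathcal C$ and every $u\in\mathcal V$, any minimiser $\tilde u$ of $\|u-\cdot\|_{\boldsymbol x}$ over $\mathcal M$ satisfies*
$$
\|u-\tilde u\|_{\mathcal V}\le(1+2\sqrt2\mu_\star)\inf_{v\in\mathcal M}\|u-v\|_{\mathcal V}.
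$$

*Proof.* Use Theorem 10 with $\varepsilon=\frac12\mu_\star^{-2}$. For $v\in\mathcal C$ we may take $t=(1-\mu_\star^{-2})\|v\|_{\mathcal V}^2$, which gives $\|v\|_{\boldsymbol x}^2\ge\frac12\mu_\star^{-2}\|v\|_{\mathcal V}^2$. This proves the first property.

The second follows by the argument of [8]. For $v\in\mathcal M$,
$$
\|v-\tilde u\|_{\mathcal V}\le\sqrt2\mu_\star\|v-\tilde u\|_{\boldsymbol x}\le2\sqrt2\mu_\star\|u-v\|_{\boldsymbol x}\le2\sqrt2\mu_\star\|u-v\|_{\mathcal V},
$$
and the triangle inequality gives the claim. ∎

**Remark 12.** Theorem 10 has several further consequences.

(a) If $u$ represents a bounded linear functional, then $e_{\boldsymbol x}(u)$ is the squared worst-case error of the optimally weighted rule for that functional on the nodes $\boldsymbol x$. One node set therefore competes with $\boldsymbol z$ for all bounded integrals, derivatives and point values at once.

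(b) For an i.i.d. sequence $z_1,z_2,\dots$, concatenate the sets obtained for $m=1,2,4,\dots$. This gives one deterministic sequence and an absolute constant $C$ such that the first $Cm$ points have at most twice the median squared error of $z_1,\dots,z_m$, for every $m$ and every $u$.

(c) Suppose the integral operator $\Sigma$ of $k$ has eigenvalues $\lambda_j\asymp j^{-2s}$ with $s>\frac12$, in the setting of [13, Section 4]. Volume sampling satisfies $\mathbb Ee_{\boldsymbol z}(v)\le c\lambda_m\|\Sigma^{-1/2}v\|_{\mathcal V}^2$ with $c$ independent of $m$ [4]. Let $C_d$ be the norm of $\Sigma^{-1/2}$ on $\mathcal V_d$. By Markov's inequality and Corollary 11, the condition $c\lambda_mC_d^2\le\frac14$ yields $O(m)$ points with $\mu(\boldsymbol x)\le2$. The condition in [13] has an additional factor $d$. For the leading eigenspace, the sample size drops from order $d^{1+1/(2s)}$ to order $d$. This spectral special case can also be deduced from [7, 11].

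## 5 Sampling the points

The subspace-informed volume sampling of [13] weights a product measure by $\det G^{\boldsymbol x}$. Theorem 5 gives a guarantee for a variant in which the determinant is shifted and the number of points is random.

**Corollary 13.** *Let $\boldsymbol z$ be a repulsive sample of $m$ points with $\alpha:=\lambda_{\min}(\mathbb EG^{\boldsymbol z})>\mu_\star^{-2}$. Draw $\boldsymbol x$ with density proportional to $\det_+(G^{\boldsymbol x}-\mu_\star^{-2}I)$ with respect to the law of $\hat{\boldsymbol z}$. Then $\mu(\boldsymbol x)<\mu_\star$ almost surely, and for all $t\ge0$*
$$
\mathbb P\big[|\boldsymbol x|>3(m+D+t)\big]\le e^{-t},\qquad D:=d\log\frac{1-\mu_\star^{-2}}{\alpha-\mu_\star^{-2}} .
$$

*Proof.* By Theorem 5, the normalising constant is at least $(\alpha-\mu_\star^{-2})^d$. The density is thus well defined and bounded by $e^D$. It vanishes unless $\mu(\boldsymbol x)<\mu_\star$. The tail bound follows from (3), which gives $\mathbb P[|\hat{\boldsymbol z}|>n]\le3^m(2/3)^n\le3^{m-n/3}$. ∎

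## 6 Subsampling

For matrices of a fixed size, the coin in Definition 3 can be replaced by a greedy decision. This gives an algorithm, and it also avoids doubling the number of points.

Let $F$ be increasing with values in the $d\times d$ matrices and $0\preceq F\preceq I$. Given $\varepsilon\in(0,1]$, set
$$
\Lambda:=d\log\frac4\varepsilon,\qquad
n:=\big\lfloor m+3\sqrt{m\Lambda}+3\Lambda\big\rfloor,\qquad
\theta:=\min\Big\{\frac12,\sqrt{\frac\Lambda m}\Big\},\qquad
\eta:=\frac{\varepsilon}{6n+10}.
$$
Let $\tilde H(\boldsymbol s,\boldsymbol y)$ denote the average of $N$ fresh independent copies of $F(\boldsymbol s\oplus\boldsymbol z^{\boldsymbol y})$.

**Algorithm 1 (Greedy selection for an increasing matrix function).**

1. Set $\boldsymbol s:=\boldsymbol y:=\emptyset$. Compute $\tilde H(\emptyset,\emptyset)$ once and define $L_t:=\tilde H(\emptyset,\emptyset)-(\frac\varepsilon2+(3t+1)\eta)I$.
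2. While $|\boldsymbol y|<m$ and $t:=|\boldsymbol s|\le n$:
   - Draw $x_1,\dots,x_N$ independently from $\pi(\cdot\mid\boldsymbol y)$.
   - Form the candidate states $(\boldsymbol s\oplus x_i,\boldsymbol y\oplus x_i)$ with weight $\omega=1-\theta^2$ and $(\boldsymbol s\oplus x_i,\boldsymbol y)$ with weight $\omega=1+\theta$.
   - Move to a candidate $\sigma$ that maximises $\det_+(\tilde H(\sigma)-L_t+2\eta I)/\omega(\sigma)$.
3. Return $\boldsymbol x:=\boldsymbol s$.

**Theorem 14.** *Let $\boldsymbol z$ be a repulsive sample of $m$ points, let $F$ be as above, and let $\delta\in(0,1)$. For a suitable $N\lesssim\eta^{-2}\log(2d/(\eta\delta))$, Algorithm 1 returns with probability at least $1-\delta$ a point set with*
$$
F(\boldsymbol x)\succ\mathbb EF(\boldsymbol z)-\varepsilon I\qquad\text{and}\qquad|\boldsymbol x|\le m+3\sqrt{m\Lambda}+3\Lambda .
$$
*It evaluates $F$ at most $O(nN^2)$ times.*

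*Proof.* By the matrix Hoeffding inequality [19, Theorem 1.3], an average of $N$ i.i.d. matrices between $0$ and $I$ differs from its mean by more than $\eta$ in spectral norm with probability at most $2de^{-N\eta^2/8}$. Apply this, conditionally on the past, to every estimate $\tilde H$ and to the average $\frac1N\sum_iH(\boldsymbol s\oplus x_i,\boldsymbol y\oplus x_i)$ in each step. There are at most $1+(n+1)(2N+1)$ such averages. For $N$ of the stated order, all are accurate to $\eta$ with probability at least $1-\delta$. We work on this event.

Let $(\boldsymbol s_t,\boldsymbol y_t)$ be the state after $t\le n+1$ steps and put $\Phi_t:=\det_+(H(\boldsymbol s_t,\boldsymbol y_t)-L_t)$. The choice of $\eta$ gives
$$
L_t\succeq\mathbb EF(\boldsymbol z)-\varepsilon I,\qquad\Phi_0\ge(\varepsilon/2)^d,\qquad\Phi_t\le2^d. \tag{10}
$$

We claim that the chosen candidate $\sigma$ satisfies $\Phi_{t+1}\ge\omega(\sigma)\Phi_t$. By induction, $B:=H(\boldsymbol s_t,\boldsymbol y_t)-L_t$ is positive definite. Define
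$$
A_i:=H(\boldsymbol s_t\oplus x_i,\boldsymbol y_t\oplus x_i)-L_t+\eta I,\qquad
U_i:=H(\boldsymbol s_t\oplus x_i,\boldsymbol y_t)-L_t+\eta I .
$$
By (4) and the accuracy assumption, $U_i\succeq A_i$, $U_i\succeq B$ and $\frac1N\sum_iA_i\succeq B$. Hence some $i$ has $\operatorname{tr}(B^{-1}A_i-I)\ge0$, which means $b\le a$ in Lemma 4. For this $i$,
$$
\det\nolimits_+A_i\ge(1-\theta^2)\Phi_t\quad\text{if }a\le\theta,
\qquad
\det U_i\ge(1+\theta)\Phi_t\quad\text{if }a>\theta .
$$
The function $\det_+$ is Loewner monotone and $\tilde H\succeq H-\eta I$. The maximal score in the algorithm is therefore at least $\Phi_t$. Since $H(\sigma)-L_{t+1}\succeq\tilde H(\sigma)-L_t+2\eta I$, the claim follows.

At most $m$ steps extend $\boldsymbol y$. If $q$ of the first $t$ steps do not, the claim and (10) give
$$
(1+\theta)^q(1-\theta^2)^m\le e^\Lambda .
$$
For $\theta\le\frac12$ we have $\log(1+\theta)\ge\frac45\theta$ and $-\log(1-\theta^2)\le\frac65\theta^2$. Thus
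$$
q\le\frac32m\theta+\frac{5\Lambda}{4\theta}\le3\sqrt{m\Lambda}+3\Lambda .
$$
Consequently $t\le n$, so the loop ends with $|\boldsymbol y|=m$. At that moment $H(\boldsymbol s,\boldsymbol y)=F(\boldsymbol x)$, and $\Phi_t>0$ gives $F(\boldsymbol x)\succ L_t\succeq\mathbb EF(\boldsymbol z)-\varepsilon I$. ∎

To subsample a given finite set, take $F(\boldsymbol x)=G^{\boldsymbol x}$ and let $\boldsymbol z$ consist of independent draws from that set. The guarantee does not depend on the conditioning of the kernel matrix. When $m\gg\Lambda$, the output has at most $(1+o(1))m$ points.

**Corollary 15.** *Let $\boldsymbol z$ be a repulsive sample of $m$ points with $\mathbb P[\|v\|_{\mathcal V}\le\mu_\star\|v\|_{\boldsymbol z}]\ge p>0$ for each $v\in\mathcal V_d$. With probability at least $1-\delta$, Algorithm 1 can be used to find $\boldsymbol x$ with*
$$
\mu(\boldsymbol x)\le\sqrt2\mu_\star\qquad\text{and}\qquad|\boldsymbol x|\lesssim m/p+d\log(2\mu_\star).
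$$
*The number of draws from $\pi$, evaluations of $k$ and $b$, and exact arithmetic operations is polynomial in $m$, $d$, $1/p$, $\mu_\star$ and $\log(1/\delta)$.*

*Proof.* For the sample $\boldsymbol z'$ from the proof of Theorem 10, the bound (9) gives $\mathbb EG^{\boldsymbol z'}\succeq\frac67\mu_\star^{-2}I$. Apply Theorem 14 to $\boldsymbol z'$ and $F(\boldsymbol x)=G^{\boldsymbol x}$ with $\varepsilon=\frac13\mu_\star^{-2}$, and note that $\frac67-\frac13>\frac12$. ∎

The unknown function is not evaluated during this selection. Success can be checked afterwards by computing $\mu(\boldsymbol x)$, and (1) then holds for every $u\in\mathcal V$.

## 7 Lower bounds

**Proposition 16.** *For all $m\ge1$, $p\in(0,\frac14]$ and $\varepsilon\in(0,1]$, there are an RKHS and an i.i.d. sample of $m$ points for which (8) forces $|\boldsymbol x|\ge m/(4p\varepsilon)$.*

*Proof.* Let $s:=\lceil1/\varepsilon\rceil$ and $N:=\lfloor sm/(2p)\rfloor$. Take $\mathcal V=\ell^2(\{1,\dots,N\})$ with uniformly distributed points.

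If $|\boldsymbol x|\le N-s$, let $u$ be the indicator of $s$ points outside $\boldsymbol x$. The sample hits one of them with probability at least $1-e^{-sm/N}\ge1-e^{-2p}\ge p$, and then $e_{\boldsymbol z}(u)\le s-1$. But $e_{\boldsymbol x}(u)=s>(1+\varepsilon)(s-1)$, which contradicts (8). Hence $|\boldsymbol x|\ge N-s+1\ge sm/(4p)$. ∎

The next result determines the cost of dropping the repulsion assumption.

**Proposition 17.** *For every random sample of $m$ points and $p\in(0,1]$, there is a set of $n\lesssim(m/p)\log(2m/p)$ points that satisfies (8) with the factor $3$ in place of $1+\varepsilon$.*

*Conversely, let $m=2^q$ with $q$ odd. There are an RKHS and a random sample of $m$ points for which (8), with $p=\frac12$ and any finite factor, forces $|\boldsymbol x|\ge\frac14m\log_2m$.*

*Proof.* For the upper bound we use the following form of the matrix Bernstein inequality [20, Theorem 7.7.1]. If $Y_i\preceq I$ are independent centred symmetric matrices, $\sum_i\mathbb EY_i^2\preceq S$ and $t\ge\|S\|^{1/2}+\frac13$, then
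$$
\mathbb P\Big[\lambda_{\max}\Big(\sum_iY_i\Big)\ge t\Big]\le\frac{4\operatorname{tr}S}{\|S\|}\exp\Big(-\frac{t^2/2}{\|S\|+t/3}\Big).
$$
Let $F$ be the map from Step 2 of Proposition 9, whose construction does not use repulsion. Put $Y_i:=\mathbb EF(\boldsymbol z)-F(\boldsymbol z^i)$ for $\ell$ independent copies $\boldsymbol z^i$. Then $\mathbb EY_i^2\preceq\mathbb EF(\boldsymbol z)-F(\emptyset)$, and this matrix has norm at most one and trace at most $m$. Raising its largest eigenvalue to one and multiplying by $\ell$ gives an admissible $S$ with $\|S\|=\ell$ and $\operatorname{tr}S\le\ell(m+1)$.

Choose $t=\ell/8$ and $\ell=\lceil134\log(8m+8)\rceil$. Then $F(\boldsymbol z^1\oplus\dots\oplus\boldsymbol z^\ell)\succeq\frac38I$ with probability at least $\frac12$. With this in place of Lemma 7, the proof of Proposition 9 gives the factor $\frac53$ using $\ell m$ points. Applying the result to $\boldsymbol z'$ and using (9) and Lemma 8 yields the factor $\frac53\cdot\frac75<3$.

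For the lower bound, let $\mathcal J$ be the family of subsets of $\{1,\dots,q\}$ with more than $q/2$ elements, so that $|\mathcal J|=m/2$. Take orthonormal vectors $f_J$, $J\in\mathcal J$. Choose mutually orthogonal spaces $\mathcal N_1,\dots,\mathcal N_q$, orthogonal to all $f_J$, such that
$$
\mathcal H_i:=\operatorname{span}\{f_J:i\in J\}\oplus\mathcal N_i
$$
has dimension $m$. Then $\dim\mathcal N_i\ge m/2$. In a generic basis $g_{i,1},\dots,g_{i,m}$ of $\mathcal H_i$, any $m/2$ vectors have linearly independent components in $\mathcal N_i$.

Let $\mathcal X$ be the set of pairs $(i,l)$ and $k(x,y):=\langle g_x,g_y\rangle$. We identify $\mathcal V$ with $\sum_i\mathcal H_i$. The sample $\boldsymbol z$ consists of all $m$ points of one uniformly chosen block $i$. For every $J\in\mathcal J$ we have $\mathbb P[e_{\boldsymbol z}(f_J)=0]>\frac12$, so (8) forces $f_J\in\mathcal V_{\boldsymbol x}$.

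Call a block heavy if $\boldsymbol x$ contains more than $m/2$ of its points. Expand $f_J$ in the vectors $g_x$, $x\in\boldsymbol x$. Projecting onto $\mathcal N_i$ shows that the coefficients vanish in every block that is not heavy. Since $f_J\perp\mathcal H_i$ for $i\notin J$, every $J\in\mathcal J$ contains a heavy block. More than $q/2$ blocks are therefore heavy, and $|\boldsymbol x|\ge qm/4$. ∎

**Remark 18.** The term $d\log(4/\varepsilon)$ in Theorem 14 is necessary up to an iterated logarithm. Let $\mathcal X=\{1,\dots,d\}\times\{1,\dots,s\}$ with $d\ge2s$. Let $F(\boldsymbol x)$ be diagonal, with $j$-th entry indicating that $\boldsymbol x$ contains the whole $j$-th row. For $m=d$ independent uniform points, a given row is covered with probability at least
$$
d(d-1)\cdots(d-s+1)\,(ds)^{-s}(1-1/d)^{d-s}\ge\tfrac14(2s)^{-s}=:\varepsilon .
$$
Then $F(\boldsymbol x)\succ\mathbb EF(\boldsymbol z)-\varepsilon I\succeq0$ requires all $ds$ points, and $s$ is of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

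## 8 Discussion

**General.** For repulsive samples, a deterministic guarantee for all functions costs only a constant factor more points than a median guarantee for each function, up to a constant factor in the error. To construct stable points for a subspace or model class, it therefore suffices to analyse one function at a time. That analysis still depends on the problem, and we do not claim that $O(d)$ points suffice for every $d$-dimensional subspace.

**Theory.** The constant in Theorem 10 has not been optimised. We have not shown that the subspace-informed volume sampling of [13] is repulsive, and Corollary 13 concerns a different distribution. The results therefore do not determine the sample complexity of that method.

**Application.** Theorem 10 is an existence statement, and Corollary 13 does not come with an efficient sampler. Algorithm 1 is polynomial for finite-dimensional subspaces, but its Monte Carlo bounds are large and it has not been tested numerically. It is aimed at settings where evaluating the unknown function costs much more than evaluating the kernel.

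## References

[1] N. Anari, S. Oveis Gharan, A. Rezaei. Monte Carlo Markov chain algorithms for sampling strongly Rayleigh distributions and determinantal point processes. *COLT*, 2016.

[2] F. Bartel, M. Schäfer, T. Ullrich. Constructive subsampling of finite frames with applications in optimal function recovery. *Appl. Comput. Harmon. Anal.* 65, 2023.

[3] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.

[4] A. Belhadji, R. Bardenet, P. Chainais. Kernel interpolation with continuous volume sampling. *ICML*, 2020.

[5] P. Binev, A. Cohen, O. Mula, J. Nichols. Greedy algorithms for optimal measurements selection in state estimation using reduced models. *SIAM/ASA J. Uncertain. Quantif.* 6, 2018.

[6] J. Borcea, P. Brändén, T. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.* 22, 2009.

[7] A. Chkifa, M. Dolbeault, D. Krieg, M. Ullrich. Constructive discretization and approximation in reproducing kernel Hilbert spaces. arXiv:2602.18719, 2026.

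[8] A. Cohen, M. Dolbeault, O. Mula, A. Somacal. Nonlinear approximation spaces for inverse problems. *Anal. Appl.* 21, 2023.

[9] V. de la Peña, E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

[10] A. Deshpande, L. Rademacher. Efficient volume sampling for row/column subset selection. *FOCS*, 2010.

[11] M. Dolbeault, D. Krieg, M. Ullrich. A sharp upper bound for sampling numbers in $L_2$. *Appl. Comput. Harmon. Anal.* 63, 2023.

[12] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.

[13] N. Hegemann, A. Nouy, P. Trunschke. Sample-based almost-sure quasi-optimal approximation in reproducing kernel Hilbert spaces. arXiv:2407.06674, 2024.

[14] W. Hoeffding. The strong law of large numbers for U-statistics. University of North Carolina, Institute of Statistics Mimeo Series 302, 1961.

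[15] Y. Lim, M. Pálfia. Matrix power means and the Karcher mean. *J. Funct. Anal.* 262, 2012.

[16] S. Neumayer, T. Ullrich. A sharp bound for sampling widths in the uniform norm: kernel D-optimal designs and oversampling. arXiv:2609.15556, 2026.

[17] R. Pemantle, Y. Peres. Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. *Combin. Probab. Comput.* 23, 2014.

[18] V. Reis, T. Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.

[19] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[20] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.

[21] D. E. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* 15, 1987.

## Appendix A. Volume sampling is repulsive

We use three facts from [6], which are also collected in [1].

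- A distribution on the $m$-subsets of a finite set that is proportional to the principal minors of a positive semidefinite matrix is strongly Rayleigh.
- This property is preserved by conditioning on the presence of elements.
- Strongly Rayleigh distributions are negatively associated: increasing functions of disjoint groups of elements have nonpositive covariance.

Write $\Delta(\boldsymbol x):=\det(\kappa(x_i,x_j))_{i,j}$ and
$$
Z(\boldsymbol y):=\int\Delta(\boldsymbol y\oplus\boldsymbol w)\,\mathrm d\nu^{\otimes(m-|\boldsymbol y|)}(\boldsymbol w).
$$
Hadamard's inequality shows that $Z(\boldsymbol y)$ is finite. It is almost surely positive for each initial segment $\boldsymbol y$ of $\boldsymbol z$, and then $\boldsymbol z^{\boldsymbol y}$ has density $\Delta(\boldsymbol y\oplus\cdot)/Z(\boldsymbol y)$.

Fix $\boldsymbol y$ and $x$ with $Z(\boldsymbol y)>0$ and $Z(\boldsymbol y\oplus x)>0$. Let $f$ be bounded and increasing, and put $l:=m-|\boldsymbol y|$. Draw $\xi_1,\dots,\xi_N$ independently from $\nu$.

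Consider the distribution on the $m$-subsets of the positions in $\boldsymbol y\oplus x\oplus(\xi_1,\dots,\xi_N)$ that is proportional to $\Delta$, conditioned to contain the positions of $\boldsymbol y$. Let $A\subseteq\{1,\dots,N\}$ index the selected points $\xi_i$. By negative association, $f(\boldsymbol\xi_A)$ has nonpositive covariance with the indicator that the position of $x$ is selected. Whenever both denominators are positive, this reads
$$
\frac{\sum_{|A|=l-1}f(\boldsymbol\xi_A)\,\Delta(\boldsymbol y\oplus x\oplus\boldsymbol\xi_A)}{\sum_{|A|=l-1}\Delta(\boldsymbol y\oplus x\oplus\boldsymbol\xi_A)}
\le
\frac{\sum_{|A|=l}f(\boldsymbol\xi_A)\,\Delta(\boldsymbol y\oplus\boldsymbol\xi_A)}{\sum_{|A|=l}\Delta(\boldsymbol y\oplus\boldsymbol\xi_A)} .
$$
After division by its number of terms, each sum is a U-statistic with an integrable symmetric kernel. Such a statistic converges almost surely to its expectation as $N\to\infty$ [14]. The normalised denominators tend to $Z(\boldsymbol y\oplus x)$ and $Z(\boldsymbol y)$, so they are eventually positive. In the limit we obtain $\mathbb Ef(\boldsymbol z^{\boldsymbol y\oplus x})\le\mathbb Ef(\boldsymbol z^{\boldsymbol y})$. The conditions on $\boldsymbol y$ and $x$ do not depend on $f$, which proves (2). ∎
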